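# Gap function descent for quasi-equilibria without convexity or invariance of the feasible region

Claude

*Autonomous unpublished manuscript*

Descent methods for quasi-equilibrium problems (QEPs) are studied for continuously differentiable data and convex inequality constraints that satisfy the Slater and active ∇-monotonicity conditions on the feasible region. The convergence theorem of Bigi and Passacantando also requires this region to be convex and invariant under the constraining map, and the equilibrium bifunction to be strictly ∇-monotone. A modified method is proved to converge subsequentially with the first two requirements replaced by either a strictly feasible starting point or a tangency condition, and the third by plain ∇-monotonicity. The tangency condition is necessary and sufficient for stationary points of the gap function to be solutions for every strictly ∇-monotone bifunction. Moreover, each connected component of the set of strictly feasible points is shown to be convex, and on its closure QEP is an ordinary equilibrium problem. Finally, an error bound, convergence of the whole sequence and rates are obtained under additional monotonicity, smoothness or boundedness assumptions.

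## 1. Introduction

When the choices available to an agent depend on the state of the whole system, equilibrium models need a feasible set that moves with the unknown. Quasi-variational inequalities (QVIs) and generalized Nash games are the main instances. Both fit the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\forall y\in C(x^*),\qquad (QEP)$$

where $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and $C:\mathbb R^n\rightrightarrows\mathbb R^n$. Its feasible region is the set $X$ of fixed points of $C$. QVIs correspond to $f(x,y)=\langle F(x),y-x\rangle$, and ordinary equilibrium problems (EPs) to a constant map $C$.

Globally convergent methods rest on assumptions of several kinds. Projection methods for strongly monotone QVIs need $C$ to vary slowly [19], and the extragradient methods of [21] need a solution that lies in all the sets $C(x)$. Methods based on the KKT system need conditions on matrices that couple the operator with the constraints [7, 9]. The augmented Lagrangian method of [5] solves an equilibrium subproblem at each iteration. Progressive decoupling [15] converges globally under calmness conditions with small constants, or for a class of moving sets.

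Descent on a regularized gap function needs only convex subproblems. It was developed for variational inequalities in [10] and for EPs in [18]; see [1] for recent results with a fixed feasible set. Gap functions for QVIs and games were analysed in [11, 17, 22]. To the best of our knowledge, the most general convergence result of this type for (QEP) is still that of Bigi and Passacantando [4, Theorem 6]. Besides the Slater and active ∇-monotonicity conditions, recalled below as (A1) and (A2), it assumes that

- $X$ is convex,
- $C(x)\subseteq X$ for every $x\in X$,
- $f$ is strictly ∇-monotone.

Their paper closes by asking for weaker monotonicity assumptions, for the removal of the invariance requirement, and for linearized subproblems.

The goal of this paper is to keep (A1) and (A2) and dispense with the three assumptions above. We prove that ∇-monotonicity of $f$ and one strictly feasible point are enough for a feasible method whose cluster points solve (QEP). Without such a point, it is enough that each $C(x)-x$ be tangent to $X$ at $x$. This holds in the setting of [4] and also allows nonconvex regions. The price is one more convex subproblem per iteration, and an outer regularization loop when monotonicity is not strict.

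The analysis rests on a geometric fact: (A1) and (A2) force each connected component of the set of strictly feasible points to be convex, with the same tangent cones as the sets $C(x)$. Earlier reductions of quasi problems to ordinary ones assume such structure from the outset, through a convex set containing the values of $C$ [13] or through reproducible maps [2].

Section 2.1 establishes this geometry, and Section 2.2 characterizes the sets on which stationary points are solutions. Section 3 gives the algorithms and the main convergence theorems. It also linearizes the constraints when they are of class $C^3$, $X$ is compact and linear independence holds. Section 4 provides a global error bound under strong ∇-monotonicity, convergence of the whole sequence within a component, and rates for data with locally Lipschitz gradients. Section 5 lists what remains open.

## 2. Gap functions

The setting is that of [4]. The bifunctions $f,g_1,\dots,g_m$ are continuously differentiable on $\mathbb R^n\times\mathbb R^n$ and convex in the second argument, $f(x,x)=0$, and

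$$C(x)=\{y: g(x,y)\le 0\},\qquad g=\max_i g_i .$$

Put $F(x)=\nabla_yf(x,x)$, $c_i(x)=g_i(x,x)$, $a_i(x)=\nabla_yg_i(x,x)$ and $I(x)=\{i:c_i(x)=0\}$. The sets of feasible and strictly feasible points are

$$X=\{x:g(x,x)\le0\},\qquad X_<=\{x:g(x,x)<0\}.$$

The solution set is denoted by $S$, closed balls by $B(x,r)$, and the Bouligand tangent cone of $Z$ at $x$ by $T(Z,x)$. For a bifunction $b$ we write $\nabla_+b=\nabla_xb+\nabla_yb$. The following two conditions are assumed throughout.

**(A1)** (Slater) For any $x\in X$ there exists $y$ with $g(x,y)<0$.

**(A2)** (Active ∇-monotonicity) $\langle\nabla_+g_i(x,y),y-x\rangle\ge0$ whenever $x\in X$, $y\in C(x)$ and $g_i(x,y)=0$.

Let $x\in X$. By (A1), the points $y$ with $g(x,y)<0$ are dense in $C(x)$. The normal cone $N(x)$ of $C(x)$ at $x$ is generated by the vectors $a_i(x)$, $i\in I(x)$, none of which is zero. Since $f(x,\cdot)$ is convex, $x\in S$ if and only if $-F(x)\in N(x)$. Furthermore, if $\nu^k$ is normal to $C(x^k)$ at $y^k$, then

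$$x^k\to x,\quad y^k\to x,\quad \nu^k\to\nu\quad\Longrightarrow\quad\nu\in N(x),\tag{1}$$

because any $y$ with $g(x,y)<0$ eventually belongs to $C(x^k)$.

We call $f$ *∇-monotone with modulus* $\mu\ge0$ if

$$\langle\nabla_+f(x,y),y-x\rangle\ge\mu\|y-x\|^2\qquad\forall x\in X,\ y\in C(x).$$

It is *∇-monotone* if this holds with $\mu=0$, and *strictly ∇-monotone* if the left-hand side is positive for all such pairs with $y\neq x$.

Fix a continuously differentiable $h\ge0$ such that, for all $x$ and $y$, $h(x,x)=0$, $\langle\nabla_+h(x,y),y-x\rangle\ge0$, and $h(x,\cdot)-\tau\|\cdot\|^2/2$ is convex, where $\tau>0$. An example is $h(x,y)=\tau\|y-x\|^2/2$. With $p=f+h$, the gap function is

$$\varphi(x)=-\min\{p(x,y):y\in C(x)\}.$$

Let $y(x)$ be the minimizer, $d(x)=y(x)-x$, $\Lambda(x)$ the set of Lagrange multipliers, and $L_\lambda=p+\sum_i\lambda_ig_i$.

**THEOREM 1** ([4, Theorems 1–3]).

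*a) If $x\in X$, then $\varphi(x)\ge0$, and the conditions $x\in S$, $\varphi(x)=0$ and $d(x)=0$ are equivalent.*

*b) On an open set containing $X$, the map $y(\cdot)$ is continuous, $\varphi$ is locally Lipschitz, and its Clarke directional derivative satisfies*
$$\varphi^\circ(x;v)\le\max_{\lambda\in\Lambda(x)}\langle-\nabla_xL_\lambda(x,y(x)),v\rangle .$$

The strong convexity of $p(x,\cdot)$ and the inequality $p(x,y)\ge\langle F(x),y-x\rangle$ give

$$\tau\|d(x)\|^2/2\le\varphi(x)\le\|F(x)\|\,\|d(x)\|\qquad\forall x\in X.\tag{2}$$

Since $\nabla_yL_\lambda(x,y(x))=0$, one may replace $\nabla_x$ by $\nabla_+$ in b). As in [4], complementarity and (A2) then give

$$\varphi^\circ(x;d(x))\le-\Delta(x)\quad\forall x\in X,\qquad\text{where }\ \Delta(x)=\langle\nabla_+f(x,y(x)),d(x)\rangle .\tag{3}$$

### 2.1. Geometry of the feasible region

Condition (A2) makes feasible displacements propagate backwards along their own direction.

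**LEMMA 1.** *Suppose $x\ne w$ and $(x,w]\subseteq X_<$. Let $v$ be a positive multiple of $w-x$ such that $w+v\in C(w)$. Then $z+v\in C(z)$ for all $z\in[x,w]$. In particular, $\langle\nu,w-x\rangle\le0$ for all $\nu\in N(x)$.*

PROOF. Given $\eta\in(0,1/2)$, set

$$x_t=x+t(w-x),\qquad y_t=x_t+(1-2\eta+\eta t)v,\qquad\chi_i(t)=g_i(x_t,y_t).$$

Convexity and $w\in X_<$ give $\chi_i(1)<0$ for all $i$. Suppose $\max_i\chi_i(t)\ge0$ for some $t\in(0,1)$, and take the largest such $t$. Then $y_t\in C(x_t)$, and some $i$ satisfies $\chi_i(t)=0$ and $\chi_i'(t)\le0$. On the other hand,

$$\chi_i'(t)=\langle\nabla_+g_i(x_t,y_t),w-x\rangle+\eta\langle\nabla_yg_i(x_t,y_t),v\rangle .$$

Both $w-x$ and $v$ are positive multiples of $y_t-x_t$. The first term is therefore nonnegative by (A2). The second is positive, since convexity gives $\langle\nabla_yg_i(x_t,y_t),y_t-x_t\rangle\ge-c_i(x_t)>0$.

This contradiction shows that $y_t\in C(x_t)$ for all $t\in(0,1]$, and by continuity for $t=0$. Letting $\eta\downarrow0$ proves the first claim. The second follows because $w\in\operatorname{int}C(w)$, so that a suitable $v$ exists. □

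Borrowing a term from fixed point theory [12], we call a closed set $Z\subseteq X$ *inward* if

$$C(x)\subseteq x+T(Z,x)\qquad\forall x\in Z.\tag{4}$$

If $z$ is a point of $Z$ nearest to $u$, then $u-z$ is polar to $T(Z,z)$. Hence inward sets satisfy

$$u-z\in N(z)\quad\text{whenever $u\in\mathbb R^n$ and $z$ is a point of $Z$ nearest to $u$.}\tag{5}$$

For closed sets, part a) of the next lemma is an instance of the classical proximal criterion for flow invariance (see [6, Chapter 4]). The point is that it also holds for $X_<$, with no tangency assumption.

**LEMMA 2.** *Let $Y$ be either a union of connected components of $X_<$, or a closed subset of $X$ satisfying (5).*

*a) If $x\in Y$ and $[x,x+v]\not\subseteq Y$, then $\langle a_i(z),v\rangle\ge0$ for some $z\in[x,x+v]\cap\operatorname{cl}Y$ and some $i\in I(z)$.*

*b) $\operatorname{cl}Y$ is inward.*

*c) $\nabla c_i(z)\in N(z)$ for all $z\in\operatorname{cl}Y$ and $i\in I(z)$.*

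PROOF.

a) Put $x_t=x+tv$, $t_1=\inf\{t\in[0,1]:x_t\notin Y\}$ and $z=x_{t_1}\in\operatorname{cl}Y$. Suppose $\langle a_i(z),v\rangle<0$ for all $i\in I(z)$. Since $I(z')\subseteq I(z)$ for $z'$ near $z$, we get

$$\langle\nu,v\rangle<0\quad\text{for all $z'\in X$ near $z$ and all nonzero }\nu\in N(z').\tag{6}$$

First let $Y$ be a union of components. Then $Y$ is open, $z\notin Y$, $t_1>0$, and the boundary of $Y$ lies in $X\setminus X_<$. Set $\psi(t)=\operatorname{dist}(x_t,\mathbb R^n\setminus Y)$.

Take $t<t_1$ close to $t_1$, and a point $z'\notin Y$ with $\|z'-x_t\|=\psi(t)$. It is a boundary point of $Y$ close to $z$. The open ball with centre $x_t$ and radius $\psi(t)$ lies in $X_<$, so Lemma 1 shows that each element of $N(z')$ is a nonnegative multiple of $z'-x_t$. As $N(z')\ne\{0\}$, (6) yields $\langle z'-x_t,v\rangle<0$. Hence

$$\psi(t-s)\le\|x_t-sv-z'\|<\psi(t)\quad\text{for small }s>0 .$$

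Thus, on any compact interval to the left of $t_1$ and close enough to it, $\psi$ attains its minimum only at the left endpoint. So $\psi$ is positive and increasing just before $t_1$, which contradicts $\psi(t_1)=0$.

Now let $Y$ be closed and satisfy (5), and set $\psi(t)=\operatorname{dist}(x_t,Y)$. Choose $t_2>t_1$ close to $t_1$ with $\psi(t_2)>0$. Let $t$ be the largest point of $[t_1,t_2]$ with $\psi(t)=\psi(t_2)/2$. If $z'$ is a point of $Y$ nearest to $x_t$, then (5) and (6) give $\langle x_t-z',v\rangle<0$. Therefore $\psi(t+s)<\psi(t)$ for small $s>0$, against the choice of $t$.

b) Let $x\in\operatorname{cl}Y$ and $g(x,x+v)<0$. Every $z\in X$ near $x$ and every $i\in I(z)$ satisfy $\langle a_i(z),v\rangle\le g_i(z,z+v)<0$. By a), there is $\bar t>0$ such that $[x',x'+\bar tv]\subseteq Y$ for all $x'\in Y$ near $x$. Hence $[x,x+\bar tv]\subseteq\operatorname{cl}Y$ and $v\in T(\operatorname{cl}Y,x)$. Such vectors $v$ are dense in $C(x)-x$, and the tangent cone is closed.

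c) The point $z$ maximizes $c_i$ over $\operatorname{cl}Y$. So $\nabla c_i(z)$ is polar to $T(\operatorname{cl}Y,z)$, which contains $C(z)-z$ by b). □

No convexity of the functions $c_i$ is assumed in the next result.

**THEOREM 2.** *Any connected component $\Omega$ of $X_<$ is convex, and*
$$T(\operatorname{cl}\Omega,x)=T(C(x),x)\qquad\forall x\in\operatorname{cl}\Omega .$$
*Consequently, a point $x\in\operatorname{cl}\Omega$ solves (QEP) if and only if $f(x,y)\ge0$ for all $y\in\operatorname{cl}\Omega$.*

PROOF. Suppose $\Omega$ is not convex. We first touch its boundary with a quadric, a classical device (see [14, Section 2.1]).

Since $\Omega$ is polygonally connected, it contains two sides of some nondegenerate triangle but not the third. Prolong the two sides slightly beyond their free ends. In suitable affine coordinates $(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and for some $\delta>0$, we then have

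$$\{\eta=|\xi|\le1,\ \|\zeta\|\le\delta\}\subseteq\Omega,\qquad(\xi_0,\eta_0,0)\notin\Omega\ \text{ for some }|\xi_0|<\eta_0<1 .$$

Choose $0<\kappa<1-\eta_0$ and set

$$P=\{|\xi|\le\eta\le1,\ \|\zeta\|\le\delta\},\qquad q=\eta-\kappa\xi^2+\|\zeta\|^2/\delta^2 .$$

Let $z$ minimize $q$ over the compact set $P\setminus\Omega$. Then $q(z)\le\eta_0<1-\kappa$, whereas $q\ge1-\kappa$ at the points of $P$ with $\eta=1$ or $\|\zeta\|=\delta$. Hence $z\in\operatorname{int}P$, and all points near $z$ where $q<q(z)$ belong to $\Omega$.

As $\nabla q(z)\neq0$, the point $z$ is on the boundary of $\Omega$. So $z\in X$ and we can pick $i\in I(z)$. If $\langle\nabla q(z),e\rangle<0$, then $(z,z+te]\subseteq\Omega$ for small $t>0$, and Lemma 1 gives $\langle a_i(z),e\rangle\le0$. Therefore the nonzero vector $a_i(z)$ is a positive multiple of $\nabla q(z)$.

Let $\xi_z$ be the first coordinate of $z$. For $\varepsilon>0$, put $v=\varepsilon(1,2\kappa\xi_z,0)$ and $w=\varepsilon^2(0,\kappa,0)$. Then

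$$q(z+\alpha v+\beta w)-q(z)=\kappa\varepsilon^2(\beta-\alpha^2).$$

In particular $\langle a_i(z),w\rangle>0$. Fix $\varepsilon$ so small that $z+\alpha v+\beta w\in\Omega$ whenever $|\alpha|,|\beta|\le1$ and $\beta<\alpha^2$.

For $s\in(0,1]$ let $u_s=z-s^2w$. The two segments

$$u_s+\alpha(\pm v+sw),\qquad 0\le\alpha\le1,$$

lie in $\Omega$, because $\alpha s-s^2<\alpha^2$. Their endpoints $b_s^\pm=z\pm v+(s-s^2)w$ stay in a compact subset of $\Omega$. So there is $r>0$, independent of $s$, with $b_s^\pm+r(\pm v+sw)\in C(b_s^\pm)$.

By Lemma 1, both points $u_s+r(\pm v+sw)$ belong to $C(u_s)$, and so does their midpoint. Hence, as $s\downarrow0$,

$$0\ge g_i(u_s,u_s+rsw)=rs\langle a_i(z),w\rangle+o(s),$$

a contradiction. Thus $\Omega$ is convex.

Let $x\in\operatorname{cl}\Omega$. Any $w\in\Omega\setminus\{x\}$ satisfies $(x,w]\subseteq\Omega$, so Lemma 1 gives $T(\operatorname{cl}\Omega,x)\subseteq T(C(x),x)$. Lemma 2 b) gives the opposite inclusion. Finally, both equilibrium conditions in the statement mean that $\langle F(x),\cdot\rangle\ge0$ on this common cone. □

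Two further facts about components will be needed.

**LEMMA 3.** *Let $f$ be ∇-monotone with modulus $\mu\ge0$. Let $\Omega$ be a component of $X_<$, and let $w\in\Omega$ and $r>0$ satisfy $B(w,r)\subseteq C(w)$. If $x\in\operatorname{cl}\Omega\setminus\{w\}$ and $v=(w-x)/\|w-x\|$, then*
$$x+rv\in C(x),\qquad p(x,x+rv)\le p(w,w+rv)-\mu r\|w-x\| .$$
*In particular, $F$ is monotone on $\operatorname{cl}\Omega$. If $\mu>0$, then $F$ is strongly monotone and $\varphi$ is coercive on $\operatorname{cl}\Omega$.*

PROOF. By Lemma 1, $z+rv\in C(z)$ for all $z\in[x,w]$. The derivative of $z\mapsto p(z,z+rv)$ in the direction $v$ is $\langle\nabla_+p(z,z+rv),v\rangle\ge\mu r$, and integration gives the inequality.

Dividing by $r$ and letting $r\downarrow0$ yields $\langle F(w)-F(x),w-x\rangle\ge\mu\|w-x\|^2$, which extends to $w\in\operatorname{cl}\Omega$ by continuity. Coercivity follows from $\varphi(x)\ge-p(x,x+rv)$ with $w$ and $r$ fixed. □

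We say that *linear independence holds at* $\bar x\in X$ if the gradients $\nabla c_i(\bar x)$, $i\in I(\bar x)$, are linearly independent.

**LEMMA 4.** *If linear independence holds at $\bar x$, then $X$ coincides near $\bar x$ with the closure of one component of $X_<$. Moreover, there is $M>0$ such that, for any $i\in I(\bar x)$ and any $x\in X_<$ near $\bar x$, some $z\in X$ and $\kappa\in[1/M,M]$ satisfy*
$$I(z)=\{i\},\qquad\|z-x\|\le M|c_i(x)|,\qquad\nabla c_i(z)=\kappa a_i(z).$$

PROOF. Complete the functions $c_i$, $i\in I(\bar x)$, to a $C^1$ coordinate system near $\bar x$. In a small coordinate box, $X_<$ is connected and dense in $X$, which proves the first claim.

Obtain $z$ from $x$ by setting the coordinate $c_i$ to zero. Then $I(z)=\{i\}$, and the distance estimate holds because the inverse coordinate map is locally Lipschitz. Lemma 2 c) gives $\nabla c_i(z)=\kappa a_i(z)$ with $\kappa\ge0$. Both vectors are bounded and bounded away from zero near $\bar x$. □

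### 2.2. Stationary points

In [4, Theorem 5], tangency of $d(x)$ to $X$ is an assumption under which stationarity implies optimality. Lemma 2 b) shows that tangency is automatic on $\operatorname{cl}X_<$. On a general closed set, inwardness is exactly what is needed.

**THEOREM 3.** *For a nonempty closed set $Z\subseteq X$, the following are equivalent:*

*a) $Z$ is inward;*

*b) for every strictly ∇-monotone $f$ and every $h$, any $x\in Z$ with $\varphi^\circ(x;v)\ge0$ for all $v\in T(Z,x)$ solves (QEP);*

*c) for $h(x,y)=\|y-x\|^2/2$ and every $f(x,y)=\langle Ax+b,y-x\rangle$ with $A$ symmetric positive definite, any local minimizer of $\varphi$ over $Z$ solves (QEP).*

PROOF. If $Z$ is inward, then $d(x)\in T(Z,x)$, so b) follows from (3). Local minimizers of a locally Lipschitz function satisfy the condition in b), so b) implies c).

Suppose $Z$ is not inward. By Lemma 2 b), condition (5) fails. So there are $z\in Z$ and $\nu\notin N(z)$ such that $z$ is a point of $Z$ nearest to $z+\nu$, that is,

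$$\langle\nu,x-z\rangle\le\|x-z\|^2/2\qquad\forall x\in Z.$$

Choose $v$ with $g(z,z+v)<0$ and $\langle\nu,v\rangle>0$. The BFGS-type matrix

$$H=I-\frac{vv^T}{\|v\|^2}+\frac{\nu\nu^T}{\langle\nu,v\rangle}$$

is symmetric positive definite and satisfies $Hv=\nu$. For $s>0$, take $F(x)=sH(x-z)-v$ and $f(x,y)=\langle F(x),y-x\rangle$. For $x\in Z$ near $z$ we have $x-F(x)\in C(x)$, and therefore

$$\varphi(x)=\tfrac12\|F(x)\|^2\ge\tfrac12\|v\|^2-\tfrac s2\|x-z\|^2+\tfrac{s^2}2\|H(x-z)\|^2 .$$

If $s$ is large, $z$ is a strict local minimizer over $Z$ with $\varphi(z)=\|v\|^2/2>0$. Thus c) fails. □

**EXAMPLE 1.** Seven classes of constraints satisfying (A2) are listed in [4, Proposition 1]. In each class, either $c_i$ is constant or $\nabla c_i$ is a positive multiple of $a_i$. So $x\in X$ and $g(x,x+v)<0$ imply $x+tv\in X$ for small $t>0$. Under (A1), $X$ is therefore inward for every combination of these classes.

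Invariance, instead, may fail. For $g_1(x,y)=\|y+\alpha x\|^2-1$ with $\alpha>0$, the region $X$ is a ball of radius $1/(1+\alpha)$ and contains none of the sets $C(x)$. The Lipschitz constant $\alpha$ of $C$ is arbitrary.

**EXAMPLE 2.** In $\mathbb R^3$ take

$$g_1=y_1-x_1,\quad g_2=y_2-x_2,\quad g_3=y_1+y_2+\sin x_1,\quad g_4=y_3+x_3 .$$

Then $X=\{x:x_1+x_2+\sin x_1\le0,\ x_3\le0\}$, and (A1) is clear. Let $x\in X$ and $y\in C(x)$. We have $\nabla_+g_1=\nabla_+g_2=0$. The equality $g_3=0$ forces $y_1=x_1$ and $y_2=x_2$, and $g_4=0$ forces $y_3\ge x_3$. Hence (A2) holds.

Since $x_1+\sin x_1$ is nondecreasing, $x+t(y-x)\in X$ for $t\in[0,1/2]$. Thus $X$ is inward, although it is neither convex nor invariant and $X_<=\emptyset$.

**EXAMPLE 3.** Some condition beyond (A1) and (A2) is unavoidable. In $\mathbb R^2$, the constraints $g_1=y_1-x_1$ and $g_2=y_2-x_1-x_2$ satisfy both, and $X=\{x:x_1\ge0\}$. The bifunction $f(x,y)=\langle x+(1,0),y-x\rangle$ has modulus $1$. Yet $S=\emptyset$, because for every $x\in X$ the point $y=x-(1,0)$ lies in $C(x)$ and $f(x,y)<0$.

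## 3. Descent algorithms

Call a nonempty set $Y\subseteq X$ *admissible* if it is a union of components of $X_<$ or a closed inward set. The two basic choices are $Y=X_<$, when a strictly feasible point is known, and $Y=X$, when $X$ is inward. In both cases membership is checked by evaluating the functions $c_i$.

The direction $d(x)$ is tangent to $\operatorname{cl}Y$, but the feasible steps along it may be arbitrarily short or missing altogether. In the spirit of feasible direction methods [20], we tilt it towards a Slater point. The tilt is proportional to the square root of the step size.

**Algorithm 1**

(0) Choose an admissible set $Y$, $x^0\in Y$ and $\beta,\gamma\in(0,1)$. Set $k=0$.

(1) Compute $d^k=d(x^k)$ and $\Delta_k=\Delta(x^k)$. If $d^k=0$, stop.

(2) Compute $e^k\in\arg\min\{g(x^k,x^k+e):\|e\|\le1\}$ and set
$$\omega_k=\min\{1,\ \|d^k\|,\ \|d^k\|\sqrt{\Delta_k}\},\qquad v^k(t)=d^k+\omega_k\sqrt t\,(e^k-d^k).$$

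(3) Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$x^k+tv^k(t)\in Y,\qquad\varphi(x^k+tv^k(t))\le\varphi(x^k)-\beta t\Delta_k .$$

(4) Set $x^{k+1}=x^k+t_kv^k(t_k)$, increase $k$ by one and return to Step 1.

In the proofs we drop the index $k$ and write $v$ for $v^k(t)$. The function

$$\sigma(x)=-\min\{g(x,x+e):\|e\|\le1\}$$

is continuous, and it is positive on $X$ by (A1) and convexity. Since $v$ is a convex combination of $d$ and $e$, any $t\in(0,1]$ gives

$$g(x,x+v)\le-\omega\sigma(x)\sqrt t,\qquad\|v\|\le2\|d\| .\tag{7}$$

**THEOREM 4.** *Let $Y$ be admissible and $f$ strictly ∇-monotone. Then every line search of Algorithm 1 is finite. If the algorithm stops, its last iterate solves (QEP). Otherwise, every cluster point of $\{x^k\}$ does.*

PROOF. Let $x^*\in\operatorname{cl}Y$ with $d(x^*)\ne0$. We claim that there is $\bar t\in(0,1]$ such that both tests of Step 3 hold for all $t\le\bar t$ and all $x\in Y$ near $x^*$. At such points $d$ is bounded, while $\omega$, $\sigma$ and $\Delta$ are bounded away from zero.

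If $x+tv\notin Y$, Lemma 2 a) provides $z\in[x,x+tv]$ and $i\in I(z)$ with $\langle a_i(z),v\rangle\ge0$. Convexity, the local Lipschitz continuity of $g_i$ and (7) give

$$0\le g_i(z,z+v)\le g_i(x,x+v)+Mt\le-\omega\sigma(x)\sqrt t+Mt,$$

where $M$ does not depend on $x$ or $t$. This is impossible for small $t$.

As $x\to x^*$ and $t\downarrow0$, we have $v\to d(x^*)$. Since $\varphi$ is locally Lipschitz, (3) gives

$$\limsup\frac{\varphi(x+tv)-\varphi(x)}t\le\varphi^\circ(x^*;d(x^*))\le-\Delta(x^*)<-\beta\Delta(x^*).$$

The continuity of $\Delta$ completes the proof of the claim.

Taking $x^*=x^k$ shows that the line search is finite, and Theorem 1 a) covers termination at Step 1. If a cluster point $x^*$ had $d(x^*)\ne0$, infinitely many iterations would reduce $\varphi$ by at least $\beta\gamma\bar t\Delta(x^*)/2$. This is impossible, as $\{\varphi(x^k)\}$ is nonnegative and decreasing. □

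Strictness is removed by Tikhonov regularization, which was combined with descent methods for EPs in [16].

**Algorithm 2**

(0) Choose an admissible set $Y$, $u^0\in Y$, $\beta,\gamma\in(0,1)$, and sequences $\varepsilon_j,\delta_j\in(0,1]$ tending to zero. Set $j=1$.

(1) Let $\varphi_j$ and $d_j$ be the gap function and the direction associated with
$$f_j(x,y)=f(x,y)+\varepsilon_j\langle x-u^0,y-x\rangle .$$

(2) Run Algorithm 1 for $f_j$ from $u^{j-1}$ until an iterate $x$ satisfies $\|d_j(x)\|\le\delta_j$. If $Y$ is a single component of $X_<$, require $\varphi_j(x)\le\delta_j$ as well.

(3) Set $u^j=x$, increase $j$ by one and return to Step 1.

**THEOREM 5.** *Let $Y$ be admissible and $f$ ∇-monotone. Then every execution of Step 2 of Algorithm 2 is finite, and every cluster point of $\{u^j\}$ solves (QEP). In particular, if $Y$ is bounded, then $S\ne\emptyset$ and $\operatorname{dist}(u^j,S)\to0$.*

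PROOF. The bifunction $f_j$ has modulus $\varepsilon_j$, so Theorem 4 applies to it. Suppose Step 2 generates an infinite sequence $\{x^k\}$. If $Y$ is a component of $X_<$, this sequence is bounded by Lemma 3. Otherwise $\|d^k\|>\delta_j$ for all $k$, and (7) and the line search give

$$\|x^{k+1}-x^k\|\le2t_k\|d^k\|\le\frac{2\,[\varphi_j(x^k)-\varphi_j(x^{k+1})]}{\beta\varepsilon_j\delta_j}.$$

The right-hand sides are summable, so the sequence is again bounded. By Theorem 4 it has a cluster point at which $d_j$ and $\varphi_j$ vanish. By continuity some iterate passes the test, a contradiction.

Let $u^j\to u$ along a subsequence. Then $y^j=u^j+d_j(u^j)\to u$, and the vector

$$-\nabla_yp(u^j,y^j)-\varepsilon_j(u^j-u^0)$$

is normal to $C(u^j)$ at $y^j$. Since $h(u,\cdot)$ is minimal at $u$, this vector tends to $-F(u)$. By (1), $-F(u)\in N(u)$, that is, $u\in S$. □

**REMARK 1.** Under the assumptions of [4, Theorem 6], $X$ is convex and $C(x)\subseteq X$ on $X$. So $X$ is inward, and Theorems 4 and 5 apply from any feasible starting point.

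If $X$ is also nonempty and compact, those assumptions imply $X_<\neq\emptyset$. Indeed, a partition of unity gives a continuous map $\hat y:X\to X$ with $g(x,\hat y(x))<0$, and any Brouwer fixed point of $\hat y$ is strictly feasible. In the compact case, the existence of a strictly feasible point is therefore a weaker requirement than convexity plus invariance. Example 1 shows that it is strictly weaker.

Theorem 2 also allows the constraints of the inner problem to be linearized without any penalty term.

**PROPOSITION 1.** *Suppose $X$ is nonempty and compact, the $g_i$ are of class $C^3$, and linear independence holds at every point of $X$. Then $X_<\neq\emptyset$. Moreover, for every small enough $R>0$, the constraints*
$$\ell_i(x,y):=c_i(x)+\langle a_i(x),y-x\rangle\le0\quad(i\le m),\qquad\pm(y_l-x_l)-R\le0\quad(l\le n)$$
*satisfy (A1) and (A2) and give the same sets $X$, $X_<$ and $S$.*

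PROOF. By Lemma 4, $X_<$ is dense in $X$. The new system has the same $c_i$ and $a_i$, and its box constraints are inactive at $y=x$. So $X$, $X_<$, $N(\cdot)$ and $S$ are unchanged. Since $\ell_i\le g_i$, (A1) holds. The box constraints satisfy (A2) because their $\nabla_+$ vanishes.

By compactness, it remains to show for each $\bar x\in X$ that

$$\ell_i(x,x+d)=0\quad\Longrightarrow\quad\langle\nabla c_i(x),d\rangle+\langle J_i(x)d,d\rangle\ge0$$

for $x\in X$ near $\bar x$ and small $d$, where $J_i$ is the Jacobian of $a_i$. Only the indices $i\in I(\bar x)$ matter. Since $a_i(\bar x)\ne0$, density and continuity allow us to assume $x\in X_<$.

Put $s=-c_i(x)=\langle a_i(x),d\rangle>0$, and take $z$ and $\kappa$ from Lemma 4. Then $\|z-x\|=O(s)$, and hence

$$\langle\nabla c_i(x),d\rangle=\kappa s+O(s\|d\|).$$

Near $z$, the hypersurface $c_i=0$ bounds a component of $X_<$. By Theorem 2, this component is convex and $a_i$ is an outer normal field along the hypersurface. The monotonicity of its normal cone gives $\langle J_i(z)v,v\rangle\ge0$ for all $v\perp a_i(z)$.

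The vector $d$ is within $O(s)$ of its projection on $a_i(z)^\perp$, and $J_i$ is locally Lipschitz. Thus $\langle J_i(x)d,d\rangle\ge-O(s\|d\|)$. The sum of the two terms is at least $s(\kappa-O(\|d\|))$, which is positive for small $d$. □

Theorems 4 and 5 then apply to the linearized system, provided $f$ has the required monotonicity with respect to it. This proviso holds for Theorem 5, for instance, for QVIs with a monotone $C^1$ operator.

## 4. Error bounds and rates

The bound in [4, Theorem 7] assumes that a solution exists, that $\nabla_yf$ is bounded, and that the inner solution depends on the constraint set in a Lipschitz way. It also contains an additive constant. On inward sets, ∇-monotonicity with a positive modulus gives both existence and a bound that vanishes at solutions. The bound uses the residual

$$\rho(x)=\operatorname{dist}(-F(x),N(x)),$$

and its proof is a perturbation argument in the style of Ekeland [8].

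**THEOREM 6.** *Let $Z\subseteq X$ be nonempty, closed and inward, and let $f$ be ∇-monotone with modulus $\mu>0$. Then $S\cap Z\ne\emptyset$ and*
$$\operatorname{dist}(x,S\cap Z)\le\rho(x)/\mu\qquad\forall x\in Z.$$

PROOF. Fix $q\in(0,1)$. We claim that, for any $x\in Z$ and $\eta>0$ with $\rho(x)\le\eta$, there is $z\in Z$ with

$$\rho(z)\le q\eta,\qquad\|z-x\|\le(1-q^2)\eta/(2\mu q).$$

For $\alpha>0$, let $\varphi^\alpha$ be the gap function given by $h(x,y)=\alpha\|y-x\|^2/2$. Since $f(x,y)\ge-\rho(x)\|y-x\|$ on $C(x)$, we have $\alpha\varphi^\alpha(x)\le\eta^2/2$. The continuous coercive function

$$\Psi(z)=\max\{\alpha\varphi^\alpha(z),\,q^2\eta^2/2\}+\mu q\eta\|z-x\|$$

has a minimizer $z_\alpha$ over $Z$. From $\Psi(z_\alpha)\le\Psi(x)\le\eta^2/2$ we see that $z_\alpha$ satisfies the claimed distance estimate.

Let $d_\alpha\in T(Z,z_\alpha)$ be the direction associated with $\varphi^\alpha$ at $z_\alpha$. Suppose $\alpha\|d_\alpha\|>q\eta$. Then (2) gives $\alpha\varphi^\alpha(z_\alpha)>q^2\eta^2/2$, and (3) gives

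$$\Psi^\circ(z_\alpha;d_\alpha)\le-\alpha\mu\|d_\alpha\|^2+\mu q\eta\|d_\alpha\|<0,$$

against minimality. Hence $\alpha\|d_\alpha\|\le q\eta$.

Along some sequence $\alpha\to\infty$ we therefore have $z_\alpha\to z$, $d_\alpha\to0$ and $\alpha d_\alpha\to w$, with $\|w\|\le q\eta$. The inner optimality conditions and (1) give $-F(z)-w\in N(z)$. This proves the claim.

Now let $\rho(x)>0$, and apply the claim repeatedly with $\eta=q^k\rho(x)$, $k=0,1,\dots$ This produces points $z^k\in Z$, starting from $x$, with $\rho(z^k)\to0$ and total path length at most $(1+q)\rho(x)/(2\mu q)$. Their limit belongs to $S\cap Z$ by (1). Letting $q\uparrow1$ completes the proof. □

The constant cannot be improved, as $C(x)\equiv\mathbb R^n$ and $f(x,y)=\mu\langle x,y-x\rangle$ show.

Within a single component, in particular for $Y=X_<$ when this set is connected, the whole sequence converges even if $X$ is unbounded.

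**THEOREM 7.** *Let $Y=\Omega$ be a component of $X_<$.*

*a) If $f$ is ∇-monotone with modulus $\mu>0$, then $\operatorname{cl}\Omega$ contains exactly one solution, and Algorithm 1 reaches it or converges to it.*

*b) Let $f$ be ∇-monotone and $\nabla_yp$ locally Lipschitz. If $S\cap\operatorname{cl}\Omega=\emptyset$, then Algorithm 2 gives $\|u^j\|\to\infty$. Otherwise, let $\bar x$ be the point of $S\cap\operatorname{cl}\Omega$ nearest to $u^0$, and set*
$$w^j=\bar x+\varepsilon_j^2(u^0-\bar x),\qquad r_j=\min\{\varepsilon_j^2,\,-g(w^j,w^j)\}>0 .$$
*If $\delta_j=o(\varepsilon_jr_j)$, then $u^j\to\bar x$.*

PROOF. By Theorem 2 and Lemma 3, $S\cap\operatorname{cl}\Omega$ is the solution set of a monotone variational inequality over the convex set $\operatorname{cl}\Omega$. It is thus closed and convex, and it has at most one point if $\mu>0$.

a) The iterates are bounded by Lemma 3, so Theorem 4 gives the result.

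b) The first statement follows from Theorem 5. For the second, note that $w^j\in\Omega$. By the local Lipschitz continuity of $g$, we have $B(w^j,r)\subseteq C(w^j)$ for $r=r_j/M$, with $M\ge1$ independent of $j$.

Suppose $u^j\ne w^j$ and let $v=(w^j-u^j)/\|w^j-u^j\|$. Lemma 3 gives

$$\delta_j\ge\varphi_j(u^j)\ge-p(w^j,w^j+rv)-\varepsilon_jr\langle u^j-u^0,v\rangle .$$

By convexity and Lipschitz continuity,

$$p(w^j,w^j+rv)\le r\langle\nabla_yp(w^j,w^j+rv),v\rangle\le r\langle F(\bar x),v\rangle+O(r\varepsilon_j^2).$$

Since $\bar x$ solves the variational inequality,

$$\langle F(\bar x),w^j-u^j\rangle\le\langle F(\bar x),w^j-\bar x\rangle=O(\varepsilon_j^2).$$

Multiplying the first estimate by $\|w^j-u^j\|/(\varepsilon_jr)$ and inserting the other two, we get

$$\langle u^j-u^0,u^j-w^j\rangle\le o(1)\,(1+\|u^j-w^j\|).$$

This holds trivially when $u^j=w^j$. Hence $\{u^j\}$ is bounded, and any cluster point $u$ satisfies $\langle u-u^0,u-\bar x\rangle\le0$. By Theorem 5, $u\in S\cap\operatorname{cl}\Omega$, so $\langle\bar x-u^0,u-\bar x\rangle\ge0$. Subtracting gives $u=\bar x$. □

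**REMARK 2.** In two broad cases the tolerances can be chosen without knowing $\bar x$.

- Suppose $\nabla c_i(\bar x)\ne0$ for all $i\in I(\bar x)$. These gradients are normal to $\operatorname{cl}\Omega$ and $u^0$ is an interior point, so $\langle\nabla c_i(\bar x),u^0-\bar x\rangle<0$. Thus $r_j$ has order $\varepsilon_j^2$, and $\delta_j=\varepsilon_j^4$ works.
- Suppose the $g_i$ are real analytic. Each $c_i$ then vanishes at most to finite order at $\bar x$ along $[\bar x,u^0]$, so $\delta_j=\varepsilon_j^{\,j}$ works.

**THEOREM 8.** *Let $Y$ be admissible, and suppose the gradients of $f$, $h$ and the $g_i$ are locally Lipschitz.*

*a) Let $f$ be ∇-monotone with modulus $\mu\in(0,1]$, and let $Y$ be bounded or a component of $X_<$. Unless it stops at a solution, Algorithm 1 satisfies*
$$\varphi(x^k)=O(1/k),\qquad\min_{l\le k}\|d^l\|=O(1/k).$$

*b) Let $f$ be ∇-monotone and $Y$ bounded. With $\varepsilon_j=\delta_j=2^{-j}$, Algorithm 2 finds $u\in Y$ with $\max\{\varphi(u),\|d(u)\|\}\le\varepsilon$ within $O(\varepsilon^{-3})$ inner iterations in total.*

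*c) In the setting of Theorem 7 a), suppose linear independence holds at the solution. Unless Algorithm 1 stops, $\varphi(x^k)\to0$ Q-linearly and $\{x^k\}$ converges R-linearly.*

PROOF.

a) The iterates are bounded, by assumption or by Lemma 3. By (2) and (7), so are the directions and the trial points. Below, $M$ is a positive constant that may change from line to line. It depends only on $\beta,\gamma,\tau$, on bounds and Lipschitz constants for the data and their gradients on a bounded set containing all the points involved, and on a positive lower bound for $\sigma$ on the feasible part of that set.

We first show that short steps are feasible. Since $d$ and $\Delta$ are bounded,

$$\omega\ge\|d\|\sqrt\Delta/M\ge\sqrt\mu\,\|d\|^2/M .$$

Suppose $x+tv\notin Y$. Lemma 2 a) gives $z=x+sv\in\operatorname{cl}Y$ with $s\in[0,t]$ and

$$b:=\max_{l\in I(z)}\langle a_l(z),v\rangle\ge0 .$$

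Let $i$ attain this maximum. By Lemma 2 c), $\nabla c_i(z)=\sum_{l\in I(z)}\kappa_la_l(z)$ with $\kappa_l\ge0$. A vector $\bar e$ attaining $\sigma(z)$ satisfies $\langle a_l(z),\bar e\rangle\le-\sigma(z)$ for $l\in I(z)$. Hence $\sigma(z)\sum_l\kappa_l\le\|\nabla c_i(z)\|$, and so $\langle\nabla c_i(z),v\rangle\le Mb$.

Using (7), convexity, and the expansions of $c_i$ and $a_i$ around $z$, we obtain

$$-\omega\sigma(x)\sqrt t\ge g_i(x,x+v)\ge c_i(x)+\langle a_i(x),v\rangle\ge(1-Mt)b-Mt\|d\|^2 .$$

For $t\le1/M$ this forces $\sqrt{\mu t}\le Mt$. After enlarging $M$, every $t\le\mu/M$ therefore passes the feasibility test.

We turn to the decrease test. Take $\lambda\in\Lambda(x)$. The inequality $L_\lambda(x,x+e)\ge-\varphi(x)$ gives $\sigma(x)\sum_i\lambda_i\le p(x,x+e)+\varphi(x)$, so $\|\lambda\|\le M$. For $x'=x+tv\in Y$, weak duality and strong convexity give

$$\varphi(x')\le-\min_yL_\lambda(x',y)\le-L_\lambda(x',x'+d)+\|\nabla_yL_\lambda(x',x'+d)\|^2/(2\tau).$$

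We have $L_\lambda(x,x+d)=-\varphi(x)$, $\nabla_yL_\lambda(x,x+d)=0$ and $\|v-d\|\le M\|d\|\sqrt{t\Delta}$. Expanding the right-hand side around $x$ therefore yields

$$\varphi(x+tv)\le\varphi(x)-t\Delta-t\Gamma+Mt\|d\|\sqrt{t\Delta}+Mt^2\|d\|^2,\tag{8}$$

where $\Gamma=\sum_i\lambda_i\langle\nabla_+g_i(x,x+d),d\rangle\ge0$ by (A2).

Since $\mu\|d\|^2\le\Delta$, the last two terms of (8) add up to at most $Mt\Delta(\sqrt{t/\mu}+t/\mu)$. So the decrease test also holds for $t\le\mu/M$. Consequently $t_k\ge\mu/M$ and, by (2),

$$\varphi(x^k)-\varphi(x^{k+1})\ge\mu^2\|d^k\|^2/M,\qquad\varphi(x^k)\le M\|d^k\| .\tag{9}$$

Thus $1/\varphi(x^{k+1})-1/\varphi(x^k)\ge\mu^2/M$, and $\varphi(x^k)\le M/(\mu^2k)$. Summing the first inequality in (9) from $k$ to $2k-1$ gives an index $l$ in this range with

$$\max\{\varphi(x^l),\|d^l\|\}\le M/(\mu^2k).\tag{10}$$

b) Since $Y$ is bounded, one constant $M$ serves for all the $f_j$. By (10), stage $j$ takes $O(\varepsilon_j^{-2}\delta_j^{-1})=O(8^j)$ iterations. The inner objectives for $f$ and $f_j$ differ by an affine function, so strong convexity gives

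$$\|d(u^j)-d_j(u^j)\|\le\varepsilon_j\|u^j-u^0\|/\tau .$$

Hence $\|d(u^j)\|=O(2^{-j})$, and $\varphi(u^j)=O(2^{-j})$ by (2). Summing over the stages proves the bound.

c) We may assume $\mu\le1$. Now $M$ may also depend on $\mu$ and on the constant of Lemma 4 at the solution $\bar x$. Let $x=x^k$ with $k$ large.

If $\lambda_i>0$, then $g_i(x,x+d)=0$, so $i\in I(\bar x)$ and $|c_i(x)|\le M\|d\|$. The point $z$ of Lemma 4 is then within $M\|d\|$ of $x$. Since $\nabla c_i(z)=\nabla_+g_i(z,z)$, there is $\kappa_i\in[1/M,M]$ with

$$\|\nabla_+g_i(x,x+d)-\kappa_i\nabla_yg_i(x,x+d)\|\le M\|d\| .$$

Moreover, $\langle\nabla_yg_i(x,x+d),d\rangle\ge-c_i(x)\ge0$ by convexity. The multiplier rule and the Lipschitz continuity of $\nabla_yp$ give

$$\sum_i\lambda_i\langle\nabla_yg_i(x,x+d),d\rangle=-\langle\nabla_yp(x,x+d),d\rangle\ge\varphi(x)-M\|d\|^2 .$$

Together these imply $\Gamma\ge\varphi(x)/M-M\|d\|^2$. Insert this in (8), absorb the term containing $\sqrt{t\Delta}$ by Young's inequality, and use $t_k\ge1/M$. The result is

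$$\varphi(x^{k+1})\le\varphi(x^k)-\varphi(x^k)/M+M\|d^k\|^2 .$$

With (9), this gives $\varphi(x^k)\le M[\varphi(x^k)-\varphi(x^{k+1})]$, which is Q-linear convergence. Finally, (2) and (7) give $\|x^{k+1}-x^k\|\le M\sqrt{\varphi(x^k)}$, so the iterates converge R-linearly. □

## 5. Conclusions

Under the Slater and active ∇-monotonicity conditions, gap function descent needs neither convexity nor invariance of the feasible region, provided it starts from a strictly feasible point or works on an inward set. With regularization, strict ∇-monotonicity is not needed either. Several questions remain.

First, convergence of the whole sequence has been proved only within a component of $X_<$. On other unbounded admissible sets, the algorithms have not been shown to produce cluster points, even when Theorem 6 guarantees a solution.

Next, the rates are not claimed to be optimal. By Theorem 2, any method for EPs can be run on $\operatorname{cl}\Omega$ if subproblems over this implicitly given set can be solved. It would be useful to match the best rates of those methods using only subproblems over the sets $C(x)$.

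Finally, (A1) excludes equality constraints, and Theorem 2 shows that (A2) is a rigid condition when strictly feasible points exist. Problems in which $C(x)$ and $\operatorname{cl}\Omega$ have different tangent cones will need a different condition on the constraints.
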